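# Parameterized Learning Complexity Without Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Downey, Evans and Fellows proved two equivalences between learning DNF formulas and learning the dominating sets of a graph. One is for extended equivalence queries alone, and the other allows membership queries as well. We strengthen their results in three ways.

(1) With no unproved assumption, we show that the two equivalences merge into one in the PAC model, and also in the model of exact learning from a *smooth* Teacher, who may bias random counterexamples adaptively by any polynomial factor. In particular, DNF formulas are PAC learnable in polynomial time with membership queries if and only if they are so learnable without them. Angluin and Kharitonov proved this in 1991 assuming one-way functions. We remove the assumption.

(2) For exact learning from an arbitrary Teacher, we show that the equivalences merge for randomized learners if one-way functions exist.

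(3) We show that the $k$-element dominating sets are not fixed-parameter learnable, even with membership queries, if local pseudorandom generators of polynomial stretch exist. This conditionally answers a question of Downey, Evans and Fellows.

## 1. Introduction

The problem of learning DNF formulas in polynomial time has two versions, according to whether the Learner may ask membership queries. The following is known about the two versions and the relation between them.

(1) Without membership queries, DNF is no harder to PAC learn than monotone DNF [17]. Downey, Evans and Fellows [9, Theorem 1] carried this over to exact learning by extended equivalence queries, and showed that it suffices to learn the dominating sets of a graph.

(2) With membership queries, monotone DNF is learnable [1], [22], and hence so are dominating sets. General DNF is then equivalent to learning the *$k$-element* dominating sets in time polynomial in $k$ and the number of vertices [9, Theorem 2].

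(3) If one-way functions secure against polynomial-size circuits exist, then membership queries do not help to PAC learn DNF [3]. The recent survey [21] still records the result in this conditional form.

(4) In distribution-free *agnostic* learning, membership queries unconditionally do not help [10]. In that model the answers given to a simulated learner need not be consistent with any small formula.

Our first theorem shows that the problems in (1) and (2) are a single problem. Informally, a Teacher is *smooth* if no counterexample is more than polynomially likelier than it would be under random sampling from a fixed, unknown distribution (Definition 1). Learners may be randomized throughout.

**Theorem 1.** *For polynomial-time exact learning from smooth Teachers, the following are equivalent.*

*(a) DNF formulas are learnable by extended equivalence queries.*

*(b) The dominating sets of a graph are learnable by extended equivalence queries.*

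*(c) DNF formulas are learnable by extended equivalence and membership queries.*

*(d) The $k$-element dominating sets of a graph are learnable by extended equivalence and membership queries.*

*They are also equivalent to each of the four corresponding statements in the PAC model, where random examples replace equivalence queries.*

Theorem 1 uses no unproved assumption. An algorithm for either problem of [9, Theorem 2] works in particular for smooth Teachers, so it would yield a PAC learner for DNF that asks no queries at all.

The PAC form of (a)⇔(c) is the theorem of Angluin and Kharitonov with its hypothesis deleted. The obvious way to delete it would be to derive one-way functions from hardness of learning, but no such derivation is known, and there is an oracle against it [24]. We instead build a message authentication scheme out of the examples of the target formula itself.

The Teacher of [9] is arbitrary. For that Teacher we have not been able to prove the equivalence unconditionally. We obtain it under the assumption that [3] used for the PAC model.

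**Theorem 2.** *If there is a one-way function secure against polynomial-size circuits, then statements (a)–(d) are equivalent to one another for polynomial-time exact learning from arbitrary Teachers.*

It is asked in [9, §3] whether the $k$-element dominating sets are *fixed-parameter learnable*, that is, learnable in time $g(k)n^\alpha$ with $\alpha$ independent of $k$.

**Theorem 3.** *If there is a local pseudorandom generator of polynomial stretch, then the $k$-element dominating sets of a graph are not fixed-parameter learnable by extended equivalence and membership queries, nor in the PAC model with membership queries.*

The main construction is in §3. Theorems 1 and 2 are proved in §4, and Theorem 3 in §5.

## 2. Preliminaries and Overview

### The Learning Models

A *concept* is a function $f:\{0,1\}^n\to\{0,1\}$. The Learner is told $n\ge 2$ and a size bound $s\geq 1$. We consider three learning problems.

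- In DNF, the target has a DNF formula with at most $s$ terms.
- In DOM, the target accepts the characteristic vectors of the dominating sets of an unknown $n$-vertex graph, and $s=n$.
- In $k$-DOM, it accepts only those of weight $k$, and the Learner is also told $k\le n$.

Hypotheses are Boolean circuits. A *membership query* asks for a value $f(x)$. An *extended equivalence query* offers a hypothesis $h$. The Teacher accepts if the *error set* $\Delta=\{x:h(x)\ne f(x)\}$ is empty, and otherwise returns a member of $\Delta$. As in [9], we write EE and EE+M for the two flavors of exact learning. An exact learner must have a hypothesis accepted within time $\mathrm{poly}(n,s,1/\delta)$, with probability at least $1-\delta$.

A PAC learner receives independent examples $(x,f(x))$, with $x$ drawn from an arbitrary unknown distribution. In time $\mathrm{poly}(n,s,1/\varepsilon,1/\delta)$ it must output, with probability at least $1-\delta$, a hypothesis of error at most $\varepsilon$. A PAC+M learner may also ask membership queries.

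**Definition 1.** Let $K,L$ be positive integers. A Teacher is *$(K,L)$-smooth* if there is a distribution $D$ on $\{0,1\}^n$, with $D(x)\ge 2^{-L}$ for all $x$, such that the following holds. Whenever the error set $\Delta$ is nonempty, each $x\in\Delta$ is returned with probability at most $K\cdot D(x)/D(\Delta)$, conditionally on the entire past. A learner *for smooth Teachers* is told $K$ and $L$ but not $D$, and its running time may depend polynomially on $K$ and $L$.

The case $K=1$ is learning from random counterexamples [2], [7]. A Teacher who draws $K$ random counterexamples and returns the least helpful one is $(K,L)$-smooth, and every Teacher is $(2^n,n)$-smooth. The definition is modeled on the density bounds of smoothed online learning [15]. The Learner must still identify the target exactly.

The following is Angluin's simulation of equivalence queries [1].

**Lemma 1.** *A problem that is EE (EE+M) learnable from smooth Teachers is PAC (PAC+M) learnable.*

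**Proof.** Let $D$ be the example distribution and $U$ the uniform distribution. For $\ell\ge1$ put $D'=(1-2^{-\ell})D+2^{-\ell}U$. Run the exact learner with $K=1$, $L=n+\ell$ and failure probability $\delta/3$, and let $T$ be its time bound. Answer each equivalence query by drawing up to $m=\lceil(2/\varepsilon)\ln(3T/\delta)\rceil$ examples and returning the first one that is misclassified. If there is none, output the hypothesis.

Suppose first that the examples come from $D'$. The simulation is then an initial part of a run with a $(1,L)$-smooth Teacher, so it produces an output except with probability $\delta/3$. The probability that it outputs a hypothesis of $D'$-error above $\varepsilon/2$ is at most $Te^{-m\varepsilon/2}\le\delta/3$. Since $D\le 2D'$, any other output has $D$-error at most $\varepsilon$.

Drawing from $D$ instead of $D'$ changes probabilities by at most $Tm2^{-\ell}$. This is at most $\delta/3$ for a suitable $\ell=O(\log(ns/\varepsilon\delta))$. □

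### Problem Reductions

We use a special case of the reductions of [3], [9], [19].

**Definition 2.** One learning problem *embeds* in another if for each choice of size parameters there is a polynomial-time injection $\gamma$ such that every target $f$ of the first problem equals $F\circ\gamma$ for some polynomial-size target $F$ of the second. We also allow $1-F\circ\gamma$ throughout. The embedding is *strong* if the image of $\gamma$ can be recognized, and $\gamma$ inverted, in polynomial time, and every such $F$ is $0$ outside the image.

An embedding transfers PAC learners, and EE learners for arbitrary Teachers, from the second problem to the first. We pass examples and counterexamples through $\gamma$, and replace each hypothesis $h$ by $h\circ\gamma$, complementing if necessary. A strong embedding also transfers learners that use membership queries, since a query to $F$ either has answer $0$ or amounts to one query to $f$.

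A *box* in $[\nu]^k$ is a product of $k$ subsets of $[\nu]=\{1,\dots,\nu\}$. The next lemma is a form of the standard gadget used in [9, §3].

**Lemma 2.** *Given boxes $B_1,\dots,B_m\subseteq[\nu]^k$, there is a graph on $k(\nu+2)+m$ vertices, among them vertices $u[i,a]$ for $i\in[k]$ and $a\in[\nu]$, whose $k$-element dominating sets are exactly the sets*
$$U(x)=\{u[i,x_i]:i\in[k]\},\qquad x\in[\nu]^k\setminus(B_1\cup\dots\cup B_m).$$

**Proof.** For each $i$, make the vertices $u[i,\cdot]$ a clique and join all of them to two new nonadjacent vertices $p[i],p'[i]$. Call these $\nu+2$ vertices the $i$-th group. For each box $B_j=\prod_i B_{j,i}$ add a vertex $c[j]$, adjacent to $u[i,a]$ exactly when $a\notin B_{j,i}$.

A dominating set meets every group, since it dominates $p[i]$. If it has $k$ elements, it therefore consists of one vertex from each group. That vertex dominates both $p[i]$ and $p'[i]$, so it is some $u[i,a]$. Finally, $U(x)$ dominates every group, and it dominates $c[j]$ if and only if $x\notin B_j$. □

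**Lemma 3.** *DNF embeds in DOM and embeds strongly in $k$-DOM. Also, DOM embeds in monotone DNF.*

**Proof.** A term is a box in $\{0,1\}^n$. Pad to exactly $s$ boxes with empty ones, and apply Lemma 2 with $k=n$, $\nu=2$ and $\gamma(x)=U(x)$.

For the last claim, $x$ fails to dominate if and only if it satisfies $\bigvee_v\bigwedge_{u\in N[v]}\neg x_u$, where $N[v]$ is the closed neighborhood of $v$. This formula is monotone in the complemented variables. □

### Fitting Algorithms

**Definition 3.** A *fitting algorithm* for a learning problem receives the size parameters and a nonempty set $X$ of points labeled by a target. In expected polynomial time it returns a circuit that agrees with all the labels and has size at most $p(n,s)\log(2|X|)$, where $p$ is a fixed polynomial.

In §3 we turn a PAC+M learner for DNF into a fitting algorithm. In §4 we turn any fitting algorithm into an EE learner for smooth Teachers. Lemmas 1 and 3 then close the cycle.

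## 3. To Remove Membership Queries Encrypt with the Target

Throughout this section $A$ is a PAC+M learner for DNF, run with $\varepsilon=\delta=1/10$. Let $T(n',s')$ be its polynomial time bound for $n'$ variables and $s'$ terms. We clock $A$ so that it outputs some circuit within this time, whatever answers it receives. Our own target $f$ has $n$ variables and at most $s$ terms.

Angluin and Kharitonov [3] attach a signature to each example and let the formula check it with the help of extra variables. Queries at new points then have a predictable answer. We keep this plan but replace the signatures.

A one-time authentication tag in the style of Wegman and Carter [23] needs no assumption, only a fresh secret key. We send fresh keys to the formula by writing each bit as a positive or negative example of $f$, a way of encrypting that goes back at least to [6]. One key can authenticate the encryptions of two others, so the keys can be arranged in a tree, as in Merkle's signatures [18]. If $A$ forges a tag, it must have distinguished positive from negative examples of $f$. If it does not, we can answer all its queries, and then its hypothesis distinguishes them.

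### Keys, Blocks and Tags

Let $d$ be a positive integer, to be fixed below. Put $r=48dn$, and let $q$ be the least prime in $[4r,8r]$.

A *key* is a sequence $\kappa=(a_\rho,b_\rho,c_\rho)_{\rho\in[d]}$ of triples over $\mathbb F_q$. Its *spelling* is the string of $3dq$ bits, indexed by $(\rho,j,a)\in[d]\times[3]\times\mathbb F_q$, that has a $1$ exactly where the $j$-th entry of the $\rho$-th triple equals $a$.

A *block* $y$ is a sequence of $3dq$ points $y[\rho,j,a]\in\{0,1\}^n$. It *carries* $\kappa$ if applying $f$ to its points gives the spelling of $\kappa$.

A *message* $\mu$ is an ordered pair of blocks. It has $6dqn\le 48dnr=r^2$ bits. Pad it with zeros to an array $(\mu_{ij})_{i,j\in[r]}$ and define, over $\mathbb F_q$,
$$P_\mu(X,Y)=\sum_{i,j=1}^r\mu_{ij}X^iY^j,\qquad \mathrm{tag}_\kappa(\mu)=\big(P_\mu(a_\rho,b_\rho)+c_\rho\big)_{\rho\in[d]}.$$
Tags are written in binary, with $\lceil\log_2 q\rceil$ bits per entry, and are compared as strings.

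**Lemma 4.** *Let $\kappa$ be uniform among the keys with $\mathrm{tag}_\kappa(\mu)=t$. For every fixed $(\mu',t')\neq(\mu,t)$, the probability that $\mathrm{tag}_\kappa(\mu')=t'$ is at most $2^{-d}$.*

**Proof.** The probability is $0$ unless $\mu'\ne\mu$ and $t'$ encodes a member of $\mathbb F_q^d$. The pairs $(a_\rho,b_\rho)$ are independent and uniform, because the condition on $\kappa$ merely determines the $c_\rho$. The event requires each pair to be a zero of $P_{\mu'}-P_\mu-(t'_\rho-t_\rho)$. This polynomial is nonzero, since $P_{\mu'}-P_\mu$ is nonzero and has no constant term. Its degree is at most $2r\le q/2$, so by the Schwartz–Zippel lemma it vanishes on at most half of $\mathbb F_q^2$. □

### The Formula Taught to $A$

A *record* is a string
$$z=(w;\ \mu^0,t^0;\ \dots;\ \mu^{d-1},t^{d-1}),$$
where $w\in\{0,1\}^d$, the $\mu^i$ are messages, and the $t^i$ are strings of the length of a tag. Fix a block $y^0$, called the *root block*, which is not part of the record. For $1\le i\le d$, let $y^i$ be the first block of $\mu^{i-1}$ if $w_i=0$ and the second if $w_i=1$.

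Let $\Gamma$ be a circuit of fan-in two and size $\mathrm{poly}(n,d)$ that computes from $z$ the bits of $y^1,\dots,y^d$ and the $d^2q^3$ truth values
$$e[i,\rho,a,b,c]=\big[\,P_{\mu^i}(a,b)+c\ne t^i_\rho\,\big]\qquad(0\le i<d,\ \rho\in[d],\ a,b,c\in\mathbb F_q).$$
The circuit depends only on $n$ and $d$. Write $\hat z$ for $z$ followed by the values of all gates of $\Gamma$ on input $z$.

The formula $F$ has a variable for each bit of a record and for each gate of $\Gamma$. It is the disjunction of the following conditions.

(F1) Some gate variable disagrees with the result of applying that gate to the variables that feed it.

(F2) $f$ accepts the first point of $y^d$.

(F3) For some $0\le i<d$ and some $\rho,a,b,c$,
$$f(y^i[\rho,1,a])\wedge f(y^i[\rho,2,b])\wedge f(y^i[\rho,3,c])\wedge e[i,\rho,a,b,c].$$

Here $y^0$ is constant, while $y^1,\dots,y^d$ and $e$ are read from the gate variables.

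Condition (F1) takes at most four terms per gate, and (F2) takes at most $s$ terms. Multiplied out, (F3) takes at most $d^2q^3s^3$ terms. Thus $F$ is a DNF formula with $n'$ variables and at most $s'$ terms, where $n'$ and $s'$ are known and are bounded by a fixed polynomial in $n,s,d$.

We now take $d$ to be least with $2^d\ge 20\,T(n',s')$, and abbreviate $T=T(n',s')$. Since $T$ is polynomial, $d=O(\log ns)$ and so $2^d=\mathrm{poly}(n,s)$.

We need two properties of $F$. First, by (F1), $F$ is $1$ on every string not of the form $\hat z$. Second,

> $(*)$ if $y^i$ carries $\kappa$, then (F3) holds at level $i$ on $\hat z$ if and only if $t^i\ne\mathrm{tag}_\kappa(\mu^i)$.

Indeed, for each $\rho$ the only triple $(a,b,c)$ that makes the three copies of $f$ true is $(a_\rho,b_\rho,c_\rho)$.

### The Experiment

Let $D_0$ and $D_1$ be any distributions supported on $f^{-1}(0)$ and $f^{-1}(1)$ respectively. Consider the binary tree whose nodes are the binary strings of length at most $d$.

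*Step 1.* Choose independently a uniform key $\kappa_v$ for each internal node $v$ and a uniform bit $\beta_w$ for each leaf $w$. Give every node $3dq$ *slots*, so that there are $M=3dq(2^{d+1}-1)$ in all. Each slot has an *intended bit*. At an internal node $v$ these bits are the spelling of $\kappa_v$, and at a leaf $w$ they all equal $\beta_w$.

*Step 2.* Fill each slot with an independently drawn point, as specified below. This gives a block $y_v$ at each node $v$.

*Step 3.* For each internal node $v$ put $\mu_v=(y_{v0},y_{v1})$ and $t_v=\mathrm{tag}_{\kappa_v}(\mu_v)$. For each leaf $w$, let $z_w$ be the record consisting of $w$ and the pairs $(\mu_v,t_v)$ for the proper prefixes $v$ of $w$, in order of length.

*Step 4.* Run $A$ with parameters $n',s'$. When it requests an example, choose a uniform leaf $w$ and return $(\hat z_w,\beta_w)$. Answer a membership query with $\beta_w$ if the query is some $\hat z_w$, and with $1$ otherwise. Let $h$ be the output of $A$.

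*Step 5.* Choose a fresh uniform leaf $w^*$. The experiment *succeeds* if $h(\hat z_{w^*})=\beta_{w^*}$, or if some membership query was a forgery.

Forgeries are defined as follows. Suppose the query is $\hat z$, where the record $z$ begins with $w$ and $z\ne z_w$. Let $i$ be least such that $(\mu^i,t^i)\ne(\mu_v,t_v)$, where $v=w_1\cdots w_i$. The query is a *forgery* if $t^i=\mathrm{tag}_{\kappa_v}(\mu^i)$. No other query is a forgery.

The experiment takes time $\mathrm{poly}(n,s)$ and never evaluates $f$. Order the slots arbitrarily. For $0\le j\le M$, let $H_j$ be the probability of success when each of the first $j$ slots is filled from $D_b$, where $b$ is its intended bit, and all the others are filled from $D_0$.

**Lemma 5.** $H_M\ge 4/5$.

**Proof.** Fix the outcome of Steps 1–3. Every internal block $y_v$ carries $\kappa_v$. Let $F$ be the formula whose root block is the block at the root of the tree.

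In the record $z_w$ we have $y^i=y_{w_1\cdots w_i}$ for all $i$. By $(*)$, condition (F3) fails at every level. Hence $F(\hat z_w)$ is the value of (F2), which is $\beta_w$. So $A$ receives independent, correctly labeled examples of $F$ from the uniform distribution on the strings $\hat z_w$.

Next consider a membership query that is neither a forgery nor some $\hat z_w$. If it is not of the form $\hat z$, then $F$ is $1$ on it. Otherwise take $i$ and $v$ as in the definition of a forgery. By the minimality of $i$ we have $y^i=y_v$, and since the query is not a forgery, $t^i\ne\mathrm{tag}_{\kappa_v}(\mu^i)$. By $(*)$, $F$ is again $1$. Thus every query other than a forgery is answered truthfully.

Compare Step 4 with the run of $A$ that uses the same random choices and receives only true answers. The hypothesis of that run is correct on $\hat z_{w^*}$ with probability at least $(9/10)^2>4/5$. Whenever this happens the experiment succeeds, because either Step 4 contains a forgery or the two runs coincide. □

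**Lemma 6.** $H_0\le 3/5$.

**Proof.** Now the blocks are independent of the keys and the leaf bits.

Condition on all blocks, tags and leaf bits, and on all random choices in Step 4. This determines the whole run of $A$, since Step 4 makes no other use of the keys. In particular, it determines the node $v$ and the pair $(\mu^i,t^i)$ associated with each potential forgery. Under this conditioning, each $\kappa_v$ is uniform subject to $\mathrm{tag}_{\kappa_v}(\mu_v)=t_v$. By Lemma 4, the probability that any of the at most $T$ queries is a forgery is at most $T2^{-d}\le 1/20$.

Condition instead on all blocks and keys and on the random choices in Step 4. The leaf bits remain independent and uniform. The run reads at most $T$ of them, and given what it has read, the others are still uniform. The bit $\beta_{w^*}$ has been read with probability at most $T2^{-d}$. Hence $h(\hat z_{w^*})=\beta_{w^*}$ with probability at most $1/2+1/20$. Adding the two bounds gives $3/5$. □

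**Lemma 7.** *Let $\theta=1/(5M)$. Given samples from $D_0$ and $D_1$, one can construct in time $\mathrm{poly}(n,s)$ a random circuit $g$ such that*
$$\mathbb E_g\Big[\Pr_{x\sim D_1}[g(x)=1]-\Pr_{x\sim D_0}[g(x)=1]\Big]\ge\theta .$$

**Proof.** Choose $j\in[M]$ uniformly and make all the random choices of the experiment that defines $H_j$. Build these choices into $g$. On input $x$, the circuit replaces the content of slot $j$ by $x$ if the intended bit of that slot is $1$, and otherwise leaves it alone. It then carries out Steps 3–5 and outputs $1$ on success.

If $x\sim D_1$, this is the experiment that defines $H_j$. If $x\sim D_0$, it is the one that defines $H_{j-1}$. The expectation is therefore $(H_M-H_0)/M$, which is at least $\theta$ by Lemmas 5 and 6. □

**Proposition 1.** *If DNF is PAC+M learnable, then DNF has a fitting algorithm.*

**Proof.** We use boosting in the following form [11]. Suppose that for any given distribution on a labeled set $X$ we can find a circuit of accuracy at least $1/2+\eta$. Then, with polynomial overhead, we can find $O(\eta^{-2}\log(2|X|))$ such circuits whose majority vote is correct on all of $X$. Since $1/\theta=\mathrm{poly}(n,s)$, it suffices to achieve $\eta=\theta/8$ with circuits of size $\mathrm{poly}(n,s)$.

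Given a distribution on $X$, let $\pi$ be the mass of the positive points. If $|\pi-1/2|\ge\theta/4$, a constant circuit will do. Otherwise let $D_0,D_1$ be the distributions obtained by conditioning on the label, and apply Lemma 7. Put $a_b=\Pr_{x\sim D_b}[g(x)=b]$, so that $\mathbb E[a_0+a_1]\ge1+\theta$. The accuracy of $g$ is
$$\pi a_1+(1-\pi)a_0\ \ge\ (a_0+a_1)/2-\theta/4,$$
and so has expectation at least $1/2+\theta/4$. Hence it is at least $1/2+\theta/8$ with probability at least $\theta/8$. We can compute the accuracy exactly, so we repeat until this happens. The size of $g$ is $\mathrm{poly}(n,s)$, independently of $|X|$. □

The argument uses only the fact that $F$ lies in the same class as $f$, with polynomially larger size. It therefore applies equally to Boolean formulas and to Boolean circuits.

## 4. Exact Learning by Equivalence Queries Alone

### Smooth Teachers

For independent random counterexamples, Bshouty and Gavinsky [7] and Głuch and Urbanke [12] showed how to boost a PAC learner to very small error. The device of flipping a hypothesis on a region, in order to obtain examples from that region, appears in [12]. Our Teacher is adaptive, and may withhold most of the error set however often a hypothesis is repeated. The analysis therefore relies only on a one-sided estimate.

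**Proposition 2.** *A learning problem with a fitting algorithm is EE learnable from smooth Teachers.*

**Proof.** To *test* a hypothesis is to offer it $m$ times, where $m$ is fixed below. The resulting $m$ counterexamples, counted with multiplicity, form a *batch*. The Learner stores every counterexample with its label, and stops as soon as a hypothesis is accepted. We write $h\oplus R$ for $h$ with its values flipped on the set $R$.

The Learner starts with $h=0$ and runs $L+1$ *phases*. A phase consists of $J=16K$ *stages*, during which $h$ is fixed. Stage $j$ begins with $R=\{0,1\}^n$ and repeats the following steps.

(1) Test $h\oplus R$.

(2) If at least half of the batch lies outside $R$, put $R_j=R$ and end the stage.

(3) Otherwise fit a circuit $g$ to all points stored so far, and replace $R$ by $\{x\in R:g(x)\ne h(x)\}$.

At the end of the phase, $h$ is replaced by the majority vote of $h\oplus R_1,\dots,h\oplus R_J$. After the last phase the Learner offers $h$. It gives up if it would need more than $B=(L+1)J(4KL+1)$ batches.

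*A uniform estimate.* Each batch contributes at most one fitted circuit and $O(1)$ further gates, and each majority vote takes $O(J)$ gates. By sharing subcircuits, every hypothesis, and every set $Z$ or $Z_j$ used below, has a circuit of size at most
$$\sigma=O\big(B\,p(n,s)\log(2mB)\big).$$
Let $\mathcal Z$ be the family of all sets with circuits of size at most $\sigma$. Then $\ln|\mathcal Z|=O(\sigma\log(\sigma+n))$, which grows only polylogarithmically in $m$. So we can choose $m=\mathrm{poly}(n,s,K,L,1/\delta)$ with $B|\mathcal Z|e^{-m/8}\le\delta/2$.

Fix $Z\in\mathcal Z$, and consider a batch for a hypothesis with error set $\Delta$. If $D(Z\cap\Delta)\le D(\Delta)/4K$, then each counterexample lies in $Z$ with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, at least half of the batch then lies in $Z$ with probability at most $e^{-m/8}$. Hence, except with probability $\delta/2$, the following holds for every batch and every $Z\in\mathcal Z$:

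> $(**)$ if at least half of the batch lies in $Z$, then $D(Z\cap\Delta)>D(\Delta)/4K$.

Assume $(**)$ and consider one phase. Let $E$ be the error set of $h$. The error set of $h\oplus R$ is $\Delta=(R\setminus E)\cup(E\setminus R)$.

*Each stage is short.* When step (3) is executed, more than half of the batch lies in $R\setminus E$. On these points $g=f=h$, so they belong to the set $Z=\{x\in R:g(x)=h(x)\}$ that is being removed from $R$. By $(**)$,
$$D(Z\setminus E)=D(Z\cap\Delta)>D(\Delta)/4K\ge D(R\setminus E)/4K.$$
Thus step (3) multiplies $D(R\setminus E)$ by at most $1-1/4K$. After $4KL$ executions this mass is at most $e^{-L}<2^{-L}$, so $R\setminus E$ is empty and the next batch ends the stage. Consequently the Learner never gives up.

*Each phase halves the error.* Let $\Delta_j$ be the error set of $h\oplus R_j$, and put
$$Z_j=\overline{R_j}\cap R_{j+1}\cap\dots\cap R_J.$$
These sets are pairwise disjoint. At least half of the last batch of stage $j$ lies in $E\setminus R_j$. Every circuit fitted later agrees with $f$ on these points, and so disagrees with $h$ on them. They are therefore not removed from $R$ in any later stage of the phase, and so they lie in $Z_j$. By $(**)$,
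$$D(\Delta_j)<4K\,D(Z_j\cap\Delta_j)=4K\,D(Z_j\cap E).$$
Summing over $j$ gives $\sum_jD(\Delta_j)\le4K\,D(E)$. The majority vote errs only where at least $J/2$ of the voters do, so its error is at most $(2/J)\cdot4K\,D(E)=D(E)/2$.

After $L+1$ phases the error set has mass less than $2^{-L}$, and is therefore empty. The expected running time is polynomial. Cutting off the run at $2/\delta$ times this bound adds at most $\delta/2$ to the failure probability. □

**Proof of Theorem 1.** We show that each of the eight statements is equivalent to the PAC+M learnability of DNF.

By Lemma 1, each of (a)–(d) implies its PAC counterpart. By Lemma 3, each PAC counterpart implies that DNF is PAC+M learnable.

Conversely, suppose DNF is PAC+M learnable. By Proposition 1, DNF has a fitting algorithm. So does DOM, since the complement of its target is a DNF formula with $n$ terms. So does $k$-DOM: fit the points of weight $k$ as for DOM, and output $0$ on all other weights. By Proposition 2, all three problems are EE learnable from smooth Teachers. This gives (a)–(d), and Lemma 1 gives their PAC counterparts. □

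The same proof shows that "dominating sets" in (b) may be replaced by "monotone DNF formulas". These inherit the fitting algorithm for DNF, and DOM embeds in them.

### Arbitrary Teachers

If one-way functions exist, there are PAC learnable classes that are not EE learnable [5]. So Proposition 2 should not be expected to hold for every Teacher, and for Theorem 2 we return to the signed examples of [3].

The new difficulty is that the Learner's hypotheses contain the signing key. The Teacher can read it and leak it to the simulated algorithm through the choice of counterexamples. We overcome this by using more independent keys than the Teacher can compromise.

We need the following fact ([20]; see [13, §6.4]). Under the hypothesis of Theorem 2 there is a polynomial-time signature scheme with deterministic, stateless signing, whose deterministic verifier accepts all honest signatures. Moreover, polynomial-size circuits with the public key and a signing oracle produce an accepted signature on a new message with only negligible probability.

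**Proof of Theorem 2.** The implications (a)⇒(b)⇒(d)⇒(c) are as in [9]. The first and last follow from Lemma 3. For the middle one, run the learner for DOM and offer each of its hypotheses with the value $0$ imposed outside weight $k$. Every counterexample received is then a counterexample for DOM. It remains to prove (c)⇒(a).

Let $A$ be an EE+M learner for DNF with $\delta=1/10$, and let $f$ be the target. Use security parameter $n+s+\lambda_0$, where $\lambda_0$ is a large constant. Given a key pair, let $\gamma(x)$ consist of $x$, its signature, and the gate values of the verification circuit on this pair. Let $F$ accept a string of this format if the gate values are inconsistent, or the output gate rejects, or $f(x)=1$. Then $F$ is a DNF formula of polynomial size, and $F\circ\gamma=f$. Let $T$ be the time bound of $A$ for this size, and put $m=4T+1$.

A *copy* has its own key pair and its own coins for $A$. It processes a sequence $X=(x_1,\dots,x_m)$ of points labeled by $f$ as follows.

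- It runs $A$ until $A$ offers a hypothesis $h$, and then predicts with $h\circ\gamma$.
- When it mispredicts $x_i$, it gives $A$ the counterexample $\gamma(x_i)$ and runs $A$ to its next hypothesis.
- It answers a membership query with $1$ if the gate values are inconsistent or the signature is rejected. It answers with the known label if the signature is accepted and the message is a point already seen.

Any other membership query is a forgery. The copy *fails* if $A$ asks such a query, or if $A$ halts or exceeds $T$ steps in total before giving its next hypothesis. A failed copy predicts $0$ from then on. A copy that does not fail makes at most $T$ wrong predictions.

Fix $X$. A circuit with $f$ and $X$ built in can simulate a copy using a signing oracle, requesting the signature of each $x_i$ only when it is reached. So a forgery occurs with probability at most $1/40$, if $\lambda_0$ is large enough. Until a forgery occurs, $A$ sees an initial part of an interaction with a legitimate Teacher for $F$. This Teacher answers membership queries truthfully, takes counterexamples from $X$ as above, and returns least counterexamples once $X$ is exhausted. Hence the copy fails on $X$ with probability at most $1/40+1/10=1/8$.

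Take $C=32(nm+3)$ independent copies. By Hoeffding's inequality, more than $C/4$ of them fail on a given $X$ with probability at most $e^{-C/32}$. There are $2^{nm}$ sequences. So with probability at least $1-e^{-3}$, *every* sequence $X$ makes at most $C/4$ copies fail.

The Learner offers the majority vote of the copies and passes each counterexample to all of them. Suppose the event just described holds and the Teacher supplies $m$ counterexamples. At least $C/2$ copies mispredict each one, and at least $C/4$ of these never fail on this sequence. Counting their mistakes gives $mC/4\le CT$, contrary to $m=4T+1$. So a hypothesis is accepted within $m$ rounds with probability at least $1-e^{-3}$. Restarting with fresh coins after $m$ unsuccessful rounds reduces the failure probability to $\delta$. □

## 5. The $k$-Element Dominating Sets Are Hard to Learn

**Definition 4.** A *local pseudorandom generator of polynomial stretch* is a family of maps $G_n:\{0,1\}^n\to\{0,1\}^{\lceil n^{1+\eta}\rceil}$, for some constant $\eta>0$, with two properties. Each output bit depends on a bounded number of input bits. Polynomial-size circuits distinguish the output on a uniform seed from a uniform string with only negligible advantage.

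This is a standard assumption; see [16]. Daniely and Vardi [8] used local generators to show that DNF is hard to learn from random examples, by an argument that does not itself handle membership queries. We make the *entire table* of a slice pseudorandom, using the tree construction of [14] at constant depth. For earlier constructions of pseudorandom functions from local generators, see [4], [16].

**Proof of Theorem 3.** The simulation in Lemma 1 runs in time polynomial in that of the exact learner. So it suffices to refute a PAC+M learner that, with $\varepsilon=\delta=1/10$, runs in time $g(k)N^\alpha$ on graphs with $N$ vertices.

By composing the generator a constant number of times and discarding bits, we may assume that it has $n^2$ output bits, each depending on $\ell=O(1)$ input bits. Index the output bits by $(i,p)\in[n]^2$ and write
$$G(y)[i,p]=Q_{i,p}\big(y[\pi_1(i,p)],\dots,y[\pi_\ell(i,p)]\big),$$
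where $Q_{i,p}$ is an $\ell$-ary predicate.

Fix an integer $c>3\alpha$. Starting from a seed $y=y_\emptyset\in\{0,1\}^n$, define
$$y_{i_1\cdots i_j}[p]=G(y_{i_1\cdots i_{j-1}})[i_j,p],\qquad \varphi_y(i_1,\dots,i_c)=y_{i_1\cdots i_c}[1].$$
For uniform $y$, the $n^c$-bit table of $\varphi_y$ is indistinguishable from a uniform table by polynomial-size circuits. To see this, replace the outputs of the at most $cn^{c-1}$ applications of $G$ by uniform strings one at a time, working down from the root.

The *trace* $\gamma(\mathbf i)$ of $\mathbf i\in[n]^c$ consists of $\mathbf i$, a position $p_\tau\in[n]$ for each word $\tau$ over $[\ell]$ of length at most $c$, and a predicate $Q_\tau$ for each word of length less than $c$. They are determined by the equations
$$p_\emptyset=1,\qquad Q_\tau=Q_{i_{c-|\tau|},\,p_\tau},\qquad p_{\tau e}=\pi_e(i_{c-|\tau|},p_\tau)\quad(e\in[\ell]).$$
Consider the tree formula with gates $Q_\tau$ and with inputs $y[p_\tau]$ at its leaves. By induction from the leaves, its value at $\tau$ is $y_{i_1\cdots i_{c-|\tau|}}[p_\tau]$. Its output is therefore $\varphi_y(\mathbf i)$.

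For large $n$ we may name the predicates by elements of $[n]$. A trace is then a point of $[n]^k$, where $k$ depends only on $c$ and $\ell$. We take two families of boxes.

- Each of the at most $k$ equations involves at most three coordinates. So the points that are not traces form a union of at most $kn^3$ boxes.
- For each choice of gates and leaf bits that makes the tree formula output $0$, take the box that fixes those gates and restricts each leaf position $p_\tau$ to the positions where $y$ has the chosen bit. The number of these boxes depends only on $c$ and $\ell$.

The points outside all the boxes are exactly the traces $\gamma(\mathbf i)$ with $\varphi_y(\mathbf i)=1$. Lemma 2 gives a graph on $N=O(n^3)$ vertices whose $k$-element dominating sets are exactly the corresponding sets $U(\gamma(\mathbf i))$. Neither $N$ nor the map $U\circ\gamma$ depends on $y$.

Now suppose we are given a table $\varphi:[n]^c\to\{0,1\}$. Run the learner for at most $g(k)N^\alpha=O(n^{3\alpha})$ steps. Give it examples $(U(\gamma(\mathbf i)),\varphi(\mathbf i))$ with $\mathbf i$ uniform. Answer a membership query with $\varphi(\mathbf i)$ if it is $U(\gamma(\mathbf i))$, and with $0$ otherwise. Accept if the learner outputs a hypothesis that takes the value $\varphi(\mathbf i)$ at $U(\gamma(\mathbf i))$ for a fresh uniform $\mathbf i$.

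If $\varphi=\varphi_y$, the simulation is faithful and we accept with probability at least $(9/10)^2$. If $\varphi$ is uniform, the learner has seen only $O(n^{3\alpha})$ entries, so we accept with probability at most $1/2+O(n^{3\alpha-c})=1/2+o(1)$. This test has polynomial-size circuits, which contradicts the pseudorandomness of the table. □
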